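# A Necessary and Sufficient Condition for Geometric Convergence of the Hit-and-Run Sampler on Tame Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the Hit-and-Run sampler converges geometrically on a *tame* density, meaning one within a constant factor of a function definable in an o-minimal structure. This class contains every density given by a finite formula in arithmetic operations, inequalities, exponentials, logarithms, the gamma function on $(0,\infty)$, and the normal distribution function. The density may be multimodal, unbounded, or heavy tailed, and its support may be unbounded or disconnected.

The condition involves only cubes and line integrals. A test set is the part of a cube on which the median line integral of the density is below a given level. We prove that the sampler is geometrically ergodic if and only if it leaves all test sets of small mass at a rate bounded away from zero. A version of the result holds uniformly over the parameters of any tame family, with nonexplicit constants.

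As an application, we classify Student-$t$ regression posteriors with known error distribution and a flat prior. We also show that the analogous criterion is false for the Gibbs sampler.

**Keywords:** Bayesian posteriors, conductance, geometric ergodicity, Hit-and-Run, Markov chain Monte Carlo, o-minimal structure, spectral gap.

## 1 Introduction

An integral with respect to a density $f$ on $R^k$ is often estimated by averaging along a Markov chain. The usual justification for attaching a standard error to this average is geometric convergence of the chain. One would like to read this property from $f$.

The Hit-and-Run (H&R) sampler of Boneh and Golan [1979] and Smith [1984], extended to general densities by Bélisle, Romeijn and Smith [1993], repeatedly samples $f$ on a random line through the current point. Chen and Schmeiser [1992] prove geometric convergence under their Assumption A: the support is bounded, and so are the integrals of $f$ over lines. They point out that Bayesian posteriors commonly have unbounded support, and they study that case by simulation.

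Most later theory assumes convexity. Lovász and Vempala [2006], Chen and Eldan [2026], and Kook and Vempala [2026] treat convex bodies. Lovász and Vempala [2007] treat log-concave densities, Ascolani, Lavenant and Zanella [2024] treat smooth strongly log-concave densities, and Bou-Rabee, Eberle and Oberdörster [2024] treat normal densities. The comparison of Rudolf and Ullrich [2018] transfers to H&R results for random-walk Metropolis, such as those of Jarner and Hansen [2000] for light tails with regular contours. For general $f$, the available characterizations are those valid for every reversible chain. They require finding a drift function or checking all measurable sets (Lawler and Sokal [1988]).

We show that for H&R on a tame density it suffices to check one explicit family of sets with $k+2$ real parameters. These sets are local versions of Assumption A: they are bounded, and the median line integral is bounded on them. No condition on shape or tails is imposed.

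The result resembles the testing conditions of Muckenhoupt [1972] and Sawyer [1988] for weighted inequalities. It also resembles the principle of Kannan, Lovász and Simonovits [1995] that half-spaces reveal the bottlenecks of a log-concave measure (see Bizeul, Klartag and Lehec [2026]). Our proof borrows three devices: maximal functions and stopping cubes (Stein [1970]), random dyadic grids (Nazarov, Treil and Volberg [2003]), and the idea of regular projections (Mostowski [1985]).

In Section 2 we describe the sampler and define tame densities. In Section 3 we state the criterion and reduce it to one proposition about sets that the chain rarely leaves.

In Section 4 we study the chain inside such a set. Its steps use few length scales, and most lines through a typical point carry comparable mass. We also show that a few well-spread points see essentially everything that a random line sees. In Section 5 we combine these facts to find a test set.

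In Section 6 we apply the criterion to Student-$t$ models and discuss the Gibbs and Metropolis samplers.

## 2 The Hit-and-Run Sampler and Tame Densities

### 2.1 The sampler

Let $k\ge2$, let $\pi$ be the distribution with density $f$, and let $\sigma$ be the uniform distribution on the unit sphere. Write $\ell(x,\theta)$ for the directed line through $x$ with direction $\theta$, and $g[\ell]$ for the integral of a function $g\ge0$ over $\ell$. Put
$$\rho(x,\theta)=f[\ell(x,\theta)].$$
For $\pi$-almost every $x$, we have $0<\rho(x,\theta)<\infty$ for almost every $\theta$. We ignore the exceptional points.

**Algorithm Hit-and-Run**

- **step 0.** Take an initial point $x$.
- **step 1.** Draw $\theta$ from $\sigma$.
- **step 2.** Draw $y$ from the density $f/\rho(x,\theta)$ on $\ell(x,\theta)$.
- **step 3.** Replace $x$ by $y$ and return to step 1.

The transition kernel $P$ has density
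$$p(x,y)=\frac{2f(y)}{C_k\,|x-y|^{k-1}\,\rho(x,\theta)},\qquad \theta=\frac{y-x}{|y-x|},\tag{2.1}$$
where $C_k$ is the area of the sphere. As an average of conditional expectations, $P$ is self-adjoint and positive on $L^2(\pi)$. Let $\gamma$ be its spectral gap. The sampler is *geometrically ergodic* if, for some $r<1$,
$$\|P^n(x,\cdot)-\pi\|_{TV}\le M(x)r^n,$$
with $M(x)<\infty$ for $\pi$-almost every $x$.

Let $\lambda$ be the measure on directed lines given by $\sigma(d\theta)$ and Lebesgue measure on $\theta^\perp$, so that $\int g[\ell]\,d\lambda=\int g\,dx$. The flow out of a Borel set $A$ and its conductance are
$$Q(A)=\int_AP(x,A^c)\,d\pi=\int\frac{(f1_A)[\ell]\;(f1_{A^c})[\ell]}{f[\ell]}\,d\lambda,\qquad \kappa(A)=\frac{Q(A)}{\pi(A)\pi(A^c)}.\tag{2.2}$$
Thus $1-\kappa(A)$ is the lag-one autocorrelation of the indicator of $A$. The following is known.

**Proposition 2.1** (Lawler and Sokal [1988]; Roberts and Rosenthal [1997]; Roberts and Tweedie [2001]). *Let $\kappa$ be the infimum of $\kappa(A)$ over $0<\pi(A)<1$. Then $\kappa^2/8\le\gamma\le\kappa$. The sampler is geometrically ergodic if and only if $\gamma>0$.*

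**Lemma 2.1** *Suppose that $\sigma\{\rho(x,\cdot)\le b\}\ge a$ for all $x\in E$. Then*
$$a\,\pi(E)\le\int\min\{b,(f1_E)[\ell]\}\,d\lambda .$$
*If $E$ lies in a ball of radius $r$, the right side is at most $Cbr^{k-1}$, where $C$ depends only on $k$.*

**Proof:** By Fubini's theorem, $a\pi(E)\le\int_{f[\ell]\le b}(f1_E)[\ell]\,d\lambda$. The lines meeting the ball have measure $Cr^{k-1}$. ■

### 2.2 Tame densities

Fix an o-minimal expansion of the real field (van den Dries [1998]). This is a class of *definable* subsets of the spaces $R^n$. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $R$ are finite unions of points and intervals. A function is definable if its graph is. A family $g_t(x)$, with $t\in R^d$, is definable if $(t,x)\mapsto g_t(x)$ is.

One such structure contains $\exp$, $\log$, the gamma function on $(0,\infty)$, and the normal distribution function (Wilkie [1996], Speissegger [1999], van den Dries and Speissegger [2000]). No such structure contains the sine function on all of $R$.

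A density is **tame** if it lies between two positive multiples of a definable function. A family of densities is tame if this holds with one definable family and a bounded ratio between the two multiples. Normalizing constants cause no difficulty, since they can be treated as an additional parameter.

We use the following standard facts.

**(O1)** A definable set splits into finitely many $C^1$ cells, on each of which a given definable function is $C^1$. The frontier of a cell has smaller dimension than the cell. In a definable family, these partitions can be chosen definably, with a bounded number of cells.

**(O2)** A point can be chosen definably from each nonempty set of a definable family.

**(O3)** Consider definable families inside a fixed ball. Curves have bounded length, and sets of positive codimension have bounded surface area. For $a\le1$, passing to the $a$-neighborhood of a set increases its volume by at most $Ca$.

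Fact (O3) follows from (O1). For length, split each coordinate into monotone pieces. For area, project onto the coordinate hyperplanes. For volume, enlarge the set in one coordinate direction at a time, and use that each line meets it in boundedly many intervals.

**Lemma 2.2** *Let $f$ belong to a definable family, and let $0<\beta\le1/10$. There is a nonempty closed set $\Gamma$ of dimension less than $k$, varying definably with $f$, with the following property. Each component of $R^k\setminus\Gamma$ has a unit vector $e$ such that, within the component, $f$ is nondecreasing in every unit direction $\theta$ with $\theta\cdot e\ge\beta$.*

**Proof:** Partition the sphere into finitely many semialgebraic sets of diameter at most $\beta$. Choose a cell decomposition in which the origin is a cell and, on each open cell, $f$ is $C^1$ and either $\nabla f=0$ or $\nabla f/|\nabla f|$ stays in one of these sets. Let $\Gamma$ be the union of the cells that are not open. ■

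We write $\delta(x)=\operatorname{dist}(x,\Gamma)$, and $e(x)$ for the vector of the component containing $x$.

## 3 A Criterion for Geometric Convergence

The median line integral at $x$ is
$$m(x)=\inf\{b:\ \sigma\{\rho(x,\cdot)\le b\}\ge1/2\}.$$
Only its order of magnitude matters. Fix $C_0\ge1$ and any Borel function $h$ with $m/C_0\le h\le C_0m$. We call $h$ a *height*. For a cube $I$ with sides parallel to the axes and a level $0<b\le\infty$, define the **test set**
$$S(I,b)=\{x\in I:\ h(x)\le b\}.$$

**Assumption C:** There is $c>0$ such that every test set $S$ with $0<\pi(S)\le c$ satisfies
$$Q(S)\ge c\,\pi(S).\tag{3.1}$$

In words, the chain started from $\pi$ restricted to $S$ leaves $S$ in one step with probability at least $c$.

**Theorem 3.1** *For a tame density on $R^k$, $k\ge2$, the H&R sampler is geometrically ergodic if and only if Assumption C holds.*

The test is also reliable when the data or hyperparameters of a model vary. Let $\kappa_\square$ be the infimum of $\kappa(S)$ over test sets with $0<\pi(S)<1$.

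**Theorem 3.2** *Fix a tame family of densities on $R^k$ and the constant $C_0$. Every member satisfies $\gamma\le\kappa_\square$. For each $c>0$ there is $c'>0$ such that every member with $\kappa_\square\ge c$ has $\gamma\ge c'$.*

Both theorems follow from the next proposition, which is proved in Section 5.

**Proposition 3.1** *Let $f_n$ be densities in one definable family, with heights having a common constant $C_0$. Let $A_n$ be Borel sets with $\pi_n(A_n)>0$ and*
$$\varepsilon_n=Q_n(A_n)/\pi_n(A_n)\to0.$$
*Then there are test sets $S_n$ for $f_n$ such that*
$$0<\pi_n(S_n)\le(1+o(1))\,\pi_n(A_n)\qquad\text{and}\qquad Q_n(S_n)/\pi_n(S_n)\to0.$$

**Proof of Theorems 3.1 and 3.2:** Multiplying $f$ by a function bounded away from $0$ and $\infty$ changes $\pi$, $m$ and, by (2.2), $Q$ by bounded factors. By Proposition 2.1, we may therefore assume that the densities are definable.

The bound $\gamma\le\kappa_\square$ and the necessity of Assumption C follow from Proposition 2.1.

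Now suppose that $\gamma(f_n)\to0$. Proposition 2.1 gives sets with $\pi_n(A_n)\le1/2$ and $\varepsilon_n\to0$. Proposition 3.1 then gives test sets whose conductances tend to zero. This proves Theorem 3.2.

If $f_n=f$ for all $n$, then also $\pi(A_n)\to0$. Indeed, by (2.1), $\pi\times\pi$ is absolutely continuous with respect to $\pi(dx)P(x,dy)$, so $Q(A_n)\to0$ forces $\pi(A_n)\pi(A_n^c)\to0$. Hence the sets $S_n$ violate Assumption C. ■

**Comment 3.1:** The constant $c'$ depends on the family, including its dimension, and we do not estimate it. We do not know whether Theorem 3.1 holds without tameness.

## 4 The Sampler Inside a Trap

Throughout Sections 4 and 5 we assume the hypotheses of Proposition 3.1 and usually omit the index $n$. Constants $C$ may depend on $k$, $C_0$ and the family, but not on $n$ or $\beta$. Constants $N$ and $N'$ may also depend on $\beta$.

Draw $X$ from $\pi$ conditioned on $A$. Let $\Theta$ be the next direction and $Y$ the next point. Put $D=|X-Y|$, and let $r$ be the integer power of two with $r\le D<2r$. We use two facts.

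**(F1)** $\Theta$ is uniform and independent of $X$.

**(F2)** Up to total variation error $\varepsilon_n$, the points $X$ and $Y$ are conditionally independent given $\ell=\ell(X,\Theta)$, each with density $f/f[\ell]$.

To verify (F2), note that given $\ell$ the points are independent, $Y$ has the stated law, and $X$ has that law conditioned on $A$. Removing this conditioning costs $\Pr(Y\notin A\mid\ell)$ in total variation, and the mean of this cost is $\varepsilon_n$. In particular, we may exchange $X$ and $Y$ at a cost of $o(1)$.

### 4.1 Step lengths

Take $\Gamma$ from Lemma 2.2. The next lemma says that a step has few possible scales when viewed from the endpoint farther from $\Gamma$.

**Lemma 4.1** *For each $x\notin\Gamma$ there is a set $\mathcal D(x)$ of at most $N$ powers of two such that*
$$\Pr\{\delta(X)\ge\delta(Y),\ r\notin\mathcal D(X)\}\le C\beta+o(1).$$

**Proof:** At each $z\in\Gamma$, choose definably a unit vector $\nu(z)$ normal to the cell containing $z$. Put
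$$\Delta(x)=\{|z-x|:\ z\in\Gamma,\ |\nu(z)\cdot(z-x)|\ge\tfrac\beta2|z-x|\}.$$
For $t\in\Delta(x)$, choose such a point $z(t)=x+t\,\omega(t)$ definably, where $|\omega(t)|=1$. Apart from boundedly many $t$, this curve is $C^1$ and stays locally in one cell. Then $\nu\cdot z'=0$, so
$$t|\omega'(t)|\ge|\nu\cdot\omega|\ge\beta/2.$$
The length of $\omega$ is bounded by (O3), so $\int_{\Delta(x)}dt/t$ is bounded uniformly in $x$ and $n$. Also $\Delta(x)$ has boundedly many components.

Let $\mathcal D(x)$ consist of the powers of two within a factor $4$ of some point of
$$\Delta(x)\cup[\beta\delta(x),\,4\delta(x)/\beta].$$
Its cardinality is bounded.

By (F1), $|\Theta\cdot e(X)|\ge\beta$ except with probability $C\beta$. In that case $f$ is monotone along the line within distance $\delta(X)$ of $X$, so
$$\Pr\{D\le\beta\delta(X)\mid X,\Theta\}\le2\beta/(1-\beta).$$
Let $z$ be a point of $\Gamma$ nearest to $Y$, chosen definably. By (F1) and (F2), $|\Theta\cdot\nu(z)|\ge\beta$ except with probability $C\beta+o(1)$.

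Outside these exceptional events, suppose that $\delta(X)\ge\delta(Y)$. If $\delta(Y)\ge\beta D/4$, then $\beta\delta(X)\le D\le4\delta(X)/\beta$. Otherwise $|z-Y|<\beta D/4$, and
$$|\nu(z)\cdot(z-X)|\ge\tfrac34\beta D\ge\tfrac\beta2|z-X|.$$
In both cases $r\in\mathcal D(X)$. ■

### 4.2 Line integrals

**Proposition 4.1** *The random variables $\log\{\rho(X,\Theta)/h(X)\}$ form a tight sequence.*

**Proof:** Fix $\beta$. The proof has three steps.

*Step 1: the density does not fall quickly near a typical point.* For $\alpha<1/16$, call $y\notin\Gamma$ *flat* if $f\ge f(y)/2$ on the closed ball of radius $\alpha\delta(y)$ about $y$. We claim that
$$\Pr\{Y\text{ is not flat}\}\le C\alpha+o(1).\tag{4.1}$$
Consider the set
$$Z=\{(y,\theta):\ \theta\cdot e(y)\ge1/2,\ \ f(y-8\alpha\delta(y)\theta)<f(y)/2\}.$$
If $|u|\le1$ and $\theta\cdot e\ge1/2$, then $(8\theta+u)\cdot e\ge|8\theta+u|/3$. By Lemma 2.2, a point $y$ that is not flat therefore has $(y,\theta)\in Z$ whenever $\theta\cdot e(y)\ge1/2$.

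Fix a directed line $\ell$ with finite mass. Let $(s_0,s_1)$ be a component of $\ell\setminus\Gamma$ that has positive mass and on which $\theta\cdot e\ge1/2$. On it $f$ is nondecreasing, so $s_1<\infty$, and $\delta\le s_1-s$ at position $s$. Let $g=f$ on this interval and $g=0$ to its left. The difference $g(s)-g(s-8\alpha(s_1-s))$ is nonnegative, and it is at least $g(s)/2$ on $Z$. Its integral over the interval is
$$\Big(1-\frac1{1+8\alpha}\Big)\int g\le8\alpha\int g .$$
Thus $Z$ has conditional probability at most $16\alpha$ on each line. Now (F1) and (F2) give (4.1).

*Step 2: the line integrals through a point take few orders of magnitude.* Off a null set, $\delta$ is $C^1$ and $|\nabla\delta|=1$. On any line, the points where $\delta$ is $C^1$ and $|\theta\cdot\nabla\delta|>\beta$ form at most $N$ open intervals. By (F1), $X$ lies in one of them except with probability $C\beta$.

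Let $q$ be the conditional probability, given $(X,\Theta)$, that $Y$ lies in the same interval and $\delta(Y)\ge\delta(X)$. Such a point satisfies $\delta(Y)\ge\beta|Y-X|$. By (F2), applied to each interval, the probability that $X$ lies in one of them and $q\le\beta/N$ is at most $\beta+o(1)$.

Choose $\alpha$ so that the bound in (4.1) is at most $\beta^2/(2N)+o(1)$. Call $(x,\theta)$ *steady* if the flat points $y\in\ell(x,\theta)$ with $\delta(y)\ge\beta|y-x|$ carry at least the fraction $\beta/(2N)$ of the mass of the line. Markov's inequality gives
$$\Pr\{(X,\Theta)\text{ is not steady}\}\le C\beta+o(1).$$

Let $(x,\theta)$ be steady, let $y=x+s\theta$ be one of these flat points, and let $|\theta'-\theta|\le\alpha\beta$. Then $x+s\theta'$ is within $\alpha\delta(y)$ of $y$. Integrating over $s$,
$$\rho(x,\theta')\ge\frac{\beta}{4N}\,\rho(x,\theta).$$
Cover the sphere by sets of diameter $\alpha\beta$. It follows that, for each $x$, the values of $\rho(x,\theta)$ in steady directions lie in at most $N'$ intervals of the form $[b,2b)$.

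*Step 3: these orders of magnitude agree.* For $K>1$, let
$$F=\{(y,\theta):\ \sigma\{\rho(y,\cdot)\le\rho(y,\theta)/K\}\ge\beta\}.$$
Condition on $X=x$, and fix a value of $r$ and an interval $[b,2b)$. Since $\rho(Y,\Theta)=\rho(x,\Theta)$, Equation (2.1) and Lemma 2.1 give
$$\Pr\{r\le D<2r,\ b\le\rho(x,\Theta)<2b,\ (Y,\Theta)\in F\mid X=x\}\le\frac{C}{br^{k-1}}\cdot\frac{b\,r^{k-1}}{\beta K}=\frac{C}{\beta K}.$$
Sum over $r\in\mathcal D(x)$ and the $N'$ intervals of Step 2. For sufficiently large $K$, Lemma 4.1 yields
$$\Pr\{\delta(X)\ge\delta(Y),\ (Y,\Theta)\in F\}\le C\beta+o(1).$$

Let $U=\Pr\{(Y,\Theta)\in F\mid\ell\}$. Two independent points of the line both lie in $F$, with a prescribed weak ordering of their values of $\delta$, with probability at least $U^2/2$. By (F2), $E\,U^2\le C\beta+o(1)$. Hence
$$\Pr\{(X,\Theta)\in F\}\le C\sqrt\beta+o(1).$$
If $\Theta'$ is another independent uniform direction, then
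$$\Pr\{\rho(X,\Theta')\le\rho(X,\Theta)/K\}\le C\sqrt\beta+o(1).$$
Given $X$, a line integral is at most $m(X)$ with probability at least $1/2$, and is at least $m(X)$ with probability at least $1/2$. Thus each of the events $\rho(X,\Theta)\ge Km(X)$ and $\rho(X,\Theta)\le m(X)/K$ has at most twice the last probability. Since $\beta$ is arbitrary, the sequence is tight. ■

### 4.3 What a few points can see

We must exclude the possibility that $A$ and its complement are interleaved without communicating. The next proposition does so. The sets $B_n$ in it need not be definable.

**Proposition 4.2** *Let $g_n\ge0$ belong to a definable family, let $J$ be the closed unit cube, and let $B_n\subset J$ be Borel sets. For a fixed integer $L$, let $y_{n,1},\dots,y_{n,L}\in J$. Suppose that:*

*(a) for some $c>0$, for every $n$, every unit vector $\nu$ and every point $z$, we have $\max_i|\nu\cdot(z-y_{n,i})|\ge c$;*

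*(b) for each $i$, the sequence $g_n[\ell(y_{n,i},\theta)]$ is bounded in $\sigma$-probability;*

*(c) for each $i$, $(g_n1_{B_n})[\ell(y_{n,i},\theta)]\to0$ in $\sigma$-probability.*

*Then $(g_n1_{B_n})[\ell]\to0$ in $\lambda$-measure.*

**Proof:** See Appendix A. ■

The conclusion does not say that $B_n$ has little mass. It may contain very heavy thin tubes that few lines hit. The level $b$ in a test set removes this mass.

## 5 From a Trap to a Test Set

We now prove Proposition 3.1. Fix a small power of two $\eta$, and apply Lemma 4.1 with $\beta=\eta$. We will find, for all large $n$, a test set $S$ with
$$0<\pi(S)\le(1+\eta)\pi(A),\qquad Q(S)\le C\eta\,\pi(S).\tag{5.1}$$
Letting $\eta$ tend to zero slowly then proves the proposition.

### 5.1 Good steps

By Proposition 4.1, choose $K$ and $M_1,M_2,\dots$ such that, for all $n$,
$$\Pr\{|\log(\rho(X,\Theta)/h(X))|>K\}\le\eta,\qquad\Pr\{\rho(X,\Theta)>M_ih(X)\}\le\eta4^{-i}.$$
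Let $G$ be the set of $x\in A$ with
$$P(x,A^c)\le\sqrt{\varepsilon_n}\qquad\text{and}\qquad\sigma\{\rho(x,\cdot)>M_ih(x)\}\le2^{-i}\ \text{ for all }i\ge1.\tag{5.2}$$
By Markov's inequality, $\Pr\{X\notin G\}\le\eta+o(1)$.

For $x\in G$ and $r\in\mathcal D(x)$, let $E(x,r)$ be the set of $y\in G$ such that $r\le|x-y|<2r$ and both $h(x)$ and $h(y)$ are within a factor $e^K$ of the mass of the line through $x$ and $y$. Call $(x,r)$ *good* if
$$P(x,E(x,r))\ge\eta/N.$$
Since $\mathcal D(x)$ has at most $N$ members, the pairs that are not good contribute probability at most $\eta$. Thus, except with probability $C\eta+o(1)$,
$$\delta(X)\ge\delta(Y)\ \text{ implies that $(X,r)$ is good and }Y\in E(X,r).\tag{5.3}$$

Good pairs have two properties, with a constant $c_1>0$ that depends on $\eta$ but not on $n$. First, (2.1) gives
$$\pi(E(x,r))\ge c_1h(x)r^{k-1}.\tag{5.4}$$
Second,
$$\{x\}\cup E(x,r)\ \text{ lies in no slab of width }c_1r.\tag{5.5}$$
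Indeed, a slab of width $w$ would confine the directions from $x$ to $E(x,r)$ to a set of measure at most $Cw/r$.

### 5.2 Random cubes and levels

Choose a power of two $R=R_n$ with $\Pr\{r/\eta>R\}\le\eta$. Take the half-open dyadic cubes of side at most $R$, all shifted by one uniform vector in $[0,R)^k$.

Let $K'>2K$ be a constant to be chosen below, and put $\Lambda=K'/\eta$. For $u$ uniform on $[0,\Lambda)$ and integers $j$, define
$$b_j=e^{u+j\Lambda},\qquad A^j=A\cap\{b_{j-1}<h\le b_j\}.$$
The shift and $u$ are independent of each other and of the chain.

Call a good pair $(x,r)$ *well placed* if:

- the ball $B(x,2r)$ lies in a grid cube $J$ of side $s=r/\eta$; and
- $\log h(x)$ is at distance at least $K'$ from every $\log b_j$.

The probability that $(X,r)$ is good but not well placed is at most $C\eta$.

Call a grid cube $I$ *$j$-full* if
$$0<\pi(S(I,b_j))\le(1+\eta)\,\pi(A^j\cap I).$$

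**Lemma 5.1** *The constant $K'$ can be chosen so that the following holds for all large $n$. If $(x,r)$ is well placed and $x\in A^j$, then $E(x,r)\subset A^j\cap J$, and $J$ is $j$-full.*

**Proof:** Heights on $E(x,r)$ are within a factor $e^{2K}$ of $h(x)$, which gives the inclusion. Also
$$S(J,b_j)\setminus A^j\subset S(J,b_{j-1})\cup(S(J,b_j)\setminus A).$$
By (5.4), it suffices to bound the mass of each set on the right by $\eta c_1h(x)r^{k-1}/2$.

Lemma 2.1 gives $\pi(S(J,b_{j-1}))\le Ce^{-K'}h(x)s^{k-1}$. This is small enough when $K'$ is large. Fix such a $K'$.

For the second set, let $v\mapsto z+sv$ map the unit cube onto the closure of $J$. Put
$$g(v)=s\,f(z+sv)/h(x),$$
and let $B$ be the preimage of $J\setminus A$. Lemma 2.1 gives
$$\pi(S(J,b_j)\setminus A)\le2h(x)s^{k-1}\int\min\{C_0e^\Lambda,(g1_B)[\ell]\}\,d\lambda.\tag{5.6}$$
We claim that the integral tends to zero along any subsequence of indices $n$, for any choice of grids, levels and well-placed pairs. This gives the required uniformity.

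The functions $g$ belong to one definable family. Choose a $(c_1r/4)$-net in $\{x\}\cup E(x,r)$ with a bounded number of points, and rescale it to the unit cube. By (5.5), these points satisfy condition (a) of Proposition 4.2. Before rescaling they lie in $G$, and their heights are within a factor $e^{2K}$ of $h(x)$. Hence the second part of (5.2) gives (b).

By the first part of (5.2), the fraction of a line's mass lying in $A^c$ tends to zero in probability for lines through each of these points. Together with (b), this gives (c). Proposition 4.2 and bounded convergence prove the claim. ■

### 5.3 Completion of the proof

For each $j$, the maximal $j$-full cubes $I$ are disjoint. Call the corresponding sets $A^j\cap I$ *pieces*. The pieces, over all $j$, are disjoint subsets of $A$.

By (5.3) and Lemma 5.1, the probability that $\delta(X)\ge\delta(Y)$ and $X,Y$ do not lie in a common piece is at most $C\eta+o(1)$. By (F2), the same holds with $X$ and $Y$ exchanged. Therefore, for large $n$, some choice of the grid and levels satisfies
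$$\sum_{\text{pieces }F}\int_FP(x,F)\,d\pi\ \ge\ (1-C\eta)\pi(A)\ \ge\ (1-C\eta)\sum_{\text{pieces }F}\pi(F).$$
Some piece $F=A^j\cap I$ thus has $\int_FP(x,F)\,d\pi\ge(1-C\eta)\pi(F)$.

Let $S=S(I,b_j)$. Then $F\subset S$ and $0<\pi(S)\le(1+\eta)\pi(F)$. Hence
$$Q(S)\le\pi(S)-\int_FP(x,F)\,d\pi\le C\eta\,\pi(S).$$
This proves (5.1), and with it Proposition 3.1. ■

## 6 Student-$t$ Models and Other Samplers

### 6.1 Student-$t$ models

Let $u_1,\dots,u_L$ be pairwise nonparallel vectors spanning $R^k$, and let $a_1\ge\dots\ge a_L>1$. Consider
$$f(x)\propto\prod_{i=1}^L(1+|u_i\cdot x|)^{-a_i}.\tag{6.1}$$
Up to bounded factors, this includes independent Student-$t$ components. It also includes the posterior of a full-rank linear regression with a flat prior and Student-$t$ errors of known scale and degrees of freedom. In that case, parallel rows of the design matrix are merged and their exponents added.

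**Result 6.1** *For (6.1), the H&R sampler is geometrically ergodic if and only if $k=2$ and $a_1=a_2$.*

**Proof:** Put $a=\sum a_i$. Suppose that a line crosses each hyperplane $u_i^\perp$ at an angle of at least $\epsilon$. Suppose also that its $i$th crossing point is at a distance of order $t$ from each of the others. Then the part of the line nearest to that crossing has mass of order
$$(1+t)^{a_i-a},\tag{6.2}$$
and so does the unit interval around the crossing. This holds because the $i$th factor is integrable along the line. The constants depend on $\epsilon$.

*Necessity.* Suppose that $k\ge3$ or $a_1>a_2$. Choose a unit vector $v$ orthogonal to $k-1$ independent vectors $u_i$, one of which is $u_1$. Let $a_v=\sum_{u_i\perp v}a_i$. Then $a_v>a_i$ whenever $u_i\cdot v\ne0$.

Let $I$ be the cube with center $Rv$ and side $cR$, where $c$ is small and $R\to\infty$. On $I$, the density is comparable to $R^{a_v-a}$ times a fixed integrable function of the component of $x$ in $v^\perp$. Under $\pi$ conditioned on $I$, this component is tight, and the distance to $\partial I$ tends to infinity in probability.

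For a typical direction, the crossings with $u_i\perp v$ are at bounded distance from $x$. The part of the line nearest to them has mass of order $R^{a_v-a}$, tightly concentrated around $x$. The other crossings are separated from these and from each other by distances of order $R$. By (6.2), their mass is negligible in comparison. The step length is therefore tight, and $Q(I)/\pi(I)\to0$. So Assumption C fails.

*Sufficiency.* Let $k=2$ and $a_1=a_2$. By (6.2), $h(x)=(1+|x|)^{a_1-a}$ is a height. The test sets thus have the form $S=\{x\in I:|x|\ge R\}$. For large $|x|$, (6.2) also gives two facts.

(i) For each $\epsilon>0$, the next point has norm at most $\epsilon|x|$ with probability at least $c(\epsilon)>0$. Indeed, a line at distance $t$ from the origin crosses $u_1^\perp$ or $u_2^\perp$ within distance $Ct$ of the origin.

(ii) Fix any of the four half-lines of $u_1^\perp$ and $u_2^\perp$. With probability at least $c$, the chain comes within unit distance of it in at most two steps, at a distance of order $|x|$ from the origin. Indeed, $x$ makes an angle of at least $c$ with one of the two lines. One step reaches either half of that line, and a second step reaches either half of the other.

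Let $d$ be the radius of the largest disc about the origin contained in $I$, with $d=0$ if there is none. Then $I$ lies in a half-plane $\{\nu\cdot x\le d\}$ with $|\nu|=1$. By (ii), a point with $|x|\ge C(1+d)$ leaves $I$ within two steps with probability at least $c$. By stationarity, the probability of starting in $S$ and leaving it within two steps is at most $2Q(S)$.

Take any sequence of test sets with $\pi(S)\to0$. After passing to a subsequence, one of three cases holds.

- *The radius $d$ is bounded.* The points not yet covered lie in a fixed bounded set. They leave $S$ with probability bounded below, by (2.1) and the boundedness of $\rho$.
- *We have $d\to\infty$ and $d\le2R$.* The points not yet covered satisfy $R\le|x|\le CR$. They leave $S$ with probability bounded below, by (i).
- *We have $d\to\infty$ and $d>2R$.* Then $R\to\infty$, since $\pi(S)\to0$. The set $S$ contains the annulus $R\le|x|\le2R$, which carries a fixed fraction of $\pi\{|x|\ge R\}\asymp R^{1+a_1-a}$. Fact (i) applies on this annulus.

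In each case $Q(S)/\pi(S)$ is bounded below. Assumption C holds, and Theorem 3.1 applies. ■

Thus H&R is geometrically ergodic for two independent Cauchy variables, because it can jump from one heavy ridge to the other. It is not geometrically ergodic for three, although the cyclic Gibbs sampler produces independent draws in both cases.

### 6.2 The Gibbs and Metropolis samplers

**Comment 6.1:** The analogous criterion fails for the random-scan Gibbs sampler. Let $\pi$ be uniform on the eight squares $[2i,2i+1]\times[2j,2j+1]$ with $0\le i,j\le3$ and $i\equiv j\pmod2$. All coordinate lines through the support have the same mass, so the test sets reduce to cubes. The even squares and the odd squares form two closed classes, so the chain is not ergodic.

On each class the coordinates are independent, and the gap is $1/2$. If a cube contains fractions $p_0$ and $p_1$ of the two classes, its flow is therefore at least $\{p_0(1-p_0)+p_1(1-p_1)\}/4$. A cube containing more than $3/4$ of one class contains a whole square of the other. Hence $|p_0-p_1|\le3/4$, and the conductances of all cubes are bounded away from zero.

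**Comment 6.2:** The criterion does apply to the Metropolised H&R sampler of Chen and Schmeiser [1992] when its weights are bounded. Suppose that the proposal density $q_\ell$ depends only on the line, and that $f/f[\ell]\le Wq_\ell$ on every line. By (2.2), the flow out of a set $A$ then lies between $Q(A)/W$ and $2Q(A)$. For tame $f$, this sampler therefore has a spectral gap exactly when Assumption C holds.

## Appendix A: Proof of Proposition 4.2

We omit the index $n$. Constants here may also depend on $L$ and $c$. Apply Lemma 2.2 to $g$ with $\beta=1/10$, and replace $\Gamma$ by the compact set $(\Gamma\cap J)\cup\partial J$. Let $\delta$ be the distance to this set.

Call $z\in\Gamma$ *regular* if $\Gamma$ is a $C^1$ hypersurface near $z$, and let $\nu(z)$ be a unit normal there. By (O1), the other points form a set of dimension at most $k-2$.

*Step 1: most lines approach $\Gamma$ only near a crossing.* Fix $0<a<1$. For a direction $\theta$, let $Z_\theta$ be the projection onto $\theta^\perp$ of the points of $\Gamma$ that are not regular or that satisfy $|\nu\cdot\theta|\le a$. By the area formula and (O3), both $Z_\theta$ and its $a$-neighborhood have $(k-1)$-dimensional volume at most $Ca$. Discard the lines that project into this neighborhood. Their total measure is at most $Ca$.

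On each remaining line $\ell$, we claim that
$$\operatorname{dist}(v,\ell\cap\Gamma)\le(C/a)\,\delta(v)\qquad\text{for all }v\in\ell\cap J.\tag{A.1}$$
If $\delta(v)\ge a$, this holds because $\partial J\subset\Gamma$.

Otherwise, let $z$ be a point of $\Gamma$ nearest to $v$. The segment joining the projections of $z$ and $v$ misses $Z_\theta$. By compactness and the implicit function theorem, it lifts to a path in $\Gamma$ starting at $z$. This path has length at most $\delta(v)/a$ and ends on $\ell$, which proves (A.1).

*Step 2: most crossings are well seen from some $y_i$.* Fix $\tau>0$. By (b) and (c), there are $M<\infty$ and positive numbers $\xi=\xi_n\to0$ such that the sets
$$T_i=\{\theta:\ g[\ell(y_i,\theta)]>M\},\qquad T_i'=\{\theta:\ (g1_B)[\ell(y_i,\theta)]>\xi\}$$
satisfy $\sigma(T_i)\le\tau$ and $\sigma(T_i')\le\xi$. Let $V_i$ and $V_i'$ be the unions of the corresponding lines through $y_i$. Polar coordinates about $y_i$ give
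$$\int_{J\setminus V_i}g\le CM,\qquad\int_{B\setminus V_i'}g\le C\xi.\tag{A.2}$$

By (a), the regular points are covered by the sets
$$\Gamma_i=\{z\text{ regular}:\ |\nu(z)\cdot(z-y_i)|\ge c\}.$$
On $\Gamma_i$, the map $\omega_i(z)=(z-y_i)/|z-y_i|$ has Jacobian bounded below. Its fibers consist of isolated points, so they have bounded cardinality by (O1). Hence the preimage of a set $T$ has area at most $C\sigma(T)$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator on the sphere. It satisfies $\sigma\{\mathcal M1_T>t\}\le C\sigma(T)/t$. Thus the points $z\in\Gamma_i$ with
$$\mathcal M1_{T_i}(\omega_i(z))>\sqrt\tau\qquad\text{or}\qquad\mathcal M1_{T_i'}(\omega_i(z))>\sqrt\xi$$
have area at most $C(\sqrt\tau+\sqrt\xi)$. Discard the lines that meet such a point for some $i$, or that meet a nonregular point. Projection does not increase area, so these lines have measure at most $C(\sqrt\tau+\sqrt\xi)$.

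For every $s>0$, polar coordinates about $y_i$ also give
$$\operatorname{vol}(B(z,s)\cap V_i)\le Cs^k\,\mathcal M1_{T_i}(\omega_i(z)),$$
and likewise for $V_i'$ and $T_i'$. Combine this with (A.1). Every point $v\in J\setminus\Gamma$ on a remaining line belongs, for some $i$, to the set $\Omega_i\subset J\setminus\Gamma$ defined by
$$\operatorname{vol}(B(v,2\delta(v))\cap V_i)\le C_a\sqrt\tau\,\delta(v)^k,\qquad\operatorname{vol}(B(v,2\delta(v))\cap V_i')\le C_a\sqrt\xi\,\delta(v)^k.\tag{A.3}$$
Here $C_a$ depends on $a$, but not on $\tau$ or $n$.

*Step 3: $B\cap\Omega_i$ has little mass.* By Lemma 2.2, $g(u)\ge g(v)$ whenever $|u-v|<\delta(v)/2$ and $(u-v)\cdot e(v)\ge|u-v|/2$. These points $u$ lie in $J$ and have volume $c_k\delta(v)^k$, with $c_k>0$.

Choose $\tau\le a^2$ so small that $C_a\sqrt\tau\le c_k/2$. For $v\in\Omega_i$, at least half of this volume lies outside $V_i$. Therefore
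$$g(v)\le\frac{C}{\delta(v)^k}\int_{B(v,\delta(v)/2)\setminus V_i}g(u)\,du.\tag{A.4}$$

Integrate (A.4) over $v\in\Omega_i\cap V_i'$ and exchange the integrals. For fixed $u$, the contributing points $v$ satisfy $\frac23\delta(u)\le\delta(v)\le2\delta(u)$. If $v_0$ is one of them, all lie in $B(v_0,2\delta(v_0))\cap V_i'$. By (A.3), the integral of $\delta(v)^{-k}$ over them is at most $CC_a\sqrt\xi$. With (A.2), this gives
$$\int_{B\cap\Omega_i}g\le\int_{B\setminus V_i'}g+\int_{\Omega_i\cap V_i'}g\le C\xi+CC_aM\sqrt\xi\ \longrightarrow\ 0.$$

Consequently, the integral of $(g1_B)[\ell]$ over the remaining lines tends to zero. The discarded lines have measure at most $Ca+o(1)$. Since $a$ is arbitrary, $(g1_B)[\ell]\to0$ in measure. ■
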